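# Scoring Rules for Multi-dimensional Effort: The Approximation Threshold Is One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

A proper scoring rule makes it optimal for an agent to report what it knows, but not necessarily to find anything out. In the *knapsack scoring problem*, an agent can pay to investigate each of several binary labels and may abstain on those it has not learned. The goal is a bounded scoring rule that induces work on a set of labels of maximum total value. The problem is NP-hard, and the best known polynomial-time guarantee is a fraction $1/1091$ of the optimum. In this paper, we determine its approximability. For every $\varepsilon>0$, a fraction $1/2-\varepsilon$ can be obtained in polynomial time, whereas $1/2+\varepsilon$ cannot unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If the bound on the score may be exceeded by a factor $1+\varepsilon$, the full optimal value can be obtained.

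## 1 Introduction

Proper scoring rules are the standard tool for evaluating and eliciting predictions in statistics and machine learning (Savage 1971; Gneiting and Raftery 2007). Their classical theory takes the knowledge of the forecaster as given. If knowledge is costly, the rule also determines how much of it is acquired, and the choice among proper rules becomes an optimization problem (Li et al. 2022).

This problem is combinatorial when a prediction has many parts. An annotator who is asked for several labels, for example, can work on some and skip the rest. A bounded score cannot reward work on everything, so the designer has to select a set of labels and protect it against every way of shirking.

Hartline, Shan, Li, and Wu (2023) formalized this task as the knapsack scoring problem. They proved that it is NP-hard and gave a polynomial-time $1091$-approximation. They also showed that the optimal value can be matched if the bound on the score is multiplied by $11$. To our knowledge, the best achievable ratio has remained open, including whether the problem has an approximation scheme like the ordinary knapsack problem.

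In this paper, we settle the question. We reduce the factor $1091$ to $2+\varepsilon$ and show that $2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also reduce the factor $11$ to $1+\varepsilon$. Thus, insisting on the exact bound can cost an efficient designer half of the value, and an arbitrarily small constant allowance removes this cost.

Section 2 recalls the problem, and Section 3 restates it in terms of set functions. Flexible and strict bounds on the score are treated in Sections 4 and 5. Section 6 discusses related work, and Section 7 concludes. Complete proofs follow in the supplementary material.

## 2 The Knapsack Scoring Problem

A labeling $y\in\{0,1\}^m$ is drawn uniformly at random. The agent chooses a set $T\subseteq[m]$ of labels to work on. Work on label $i$ costs $c_i\ge0$ and reveals $y_i$ with probability $p_i\in(0,1]$, independently of everything else. Otherwise, nothing is learned about $y_i$. We denote the random set of revealed labels by $R_T$.

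The agent then reports $\hat y\in\{0,\bot,1\}^m$, where $\bot$ is an abstention, and receives a score $s(\hat y,y)\in[0,b]$. We call $b$ the *budget*. A report is *truthful* if it states the revealed labels and abstains on the others. The rule $s$ *implements* $S\subseteq[m]$ if working on $S$ and reporting truthfully maximizes expected score minus cost, among all sets $T$ and all reporting strategies. Ties are therefore resolved in favor of the designer.

Label $i$ has value $v_i\ge 0$ to the designer. We write $v(S)$, $c(S)$, and $p(S)$ for sums over $S$, and define
$$
\mathrm{OPT}(b)=\max\{v(S): S\text{ is implementable with budget }b\}.
$$
The knapsack scoring problem asks for a set of value $\mathrm{OPT}(1)$ and a rule with budget $1$ that implements it. All input numbers are rational and given in binary. The rules returned by our algorithms can be evaluated exactly in polynomial time.

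## 3 Scoring with Reward Functions

### 3.1 A Normal Form

A *reward function* on $S$ is a map $u:2^S\to\mathbb R_{\ge0}$ such that
$$
u(A)\le u(A\cup\{i\})\le 2u(A)\qquad\text{for all }A\subseteq S,\ i\in S. \tag{1}
$$
Reward functions include the nonnegative constants. They are closed under nonnegative linear combinations and under products of functions on disjoint sets of labels.

We write $\bar u(T)=\mathbf E\,u(R_T)$ and say that $u$ *implements* $S$ if
$$
\bar u(S)-\bar u(T)\ge c(S\setminus T)\qquad\text{for all }T\subseteq S. \tag{2}
$$
The *budget* of $u$ is $u(S)$, its *mean* is $\bar u(S)$, and its *rent* is $\bar u(S)-c(S)$.

**Proposition 1.** *A set $S$ is implementable with budget $b$ if and only if it is implemented by a reward function $u$ with $u(S)\le b$. In this case, it is implemented by the rule that pays $u(D)$ if all predictions on $D=\{i\in S:\hat y_i\ne\bot\}$ are correct, and $0$ otherwise.*

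Let $r_i=c_i/p_i$. Taking $T=S\setminus\{i\}$ and $T=\emptyset$ in (2), and using (1), gives
$$
r_i\le\min\{u(S)/2,\ \bar u(S)\}\quad(i\in S),\qquad\quad \bar u(S)-c(S)\ge u(\emptyset)\ge0. \tag{3}
$$
Since we compete only with budgets $b\le1$, we discard all input labels with $r_i>1/2$. For a set of constant size, (1) and (2) form a linear program of constant size.

### 3.2 Two Operations

The designer can remove labels by simulating their outcomes. If the simulated outcomes alone may lift the reward above $1/2$, this also saves budget. We write $x_+=\max\{x,0\}$.

**Lemma 1.** *Let $u$ implement $S$, and let $Y\subseteq S$.*

*(a) The reward function $u_Y(A)=\mathbf E\,u(A\cup R_Y)$ implements $S\setminus Y$. Its budget is at most that of $u$, and its rent is that of $u$ plus $c(Y)$.*

*(b) If $u(S)\le1$ and $0\le\xi\le\mathbf E(2u(R_Y)-1)_+$, then $u_Y-\xi$ is also a reward function implementing $S\setminus Y$.*

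Small violations of (2) can be repaired when few labels are revealed in expectation.

**Lemma 2.** *Let $p(S)\le P$ and $\zeta\ge0$, and let $u$ be a reward function with*
$$
\bar u(S)-\bar u(T)\ge c(S\setminus T)-\zeta\,p(S\setminus T)\qquad\text{for all }T\subseteq S.
$$
*Then $u(A)+2^{P+1}\zeta\,(2-2^{-|A|})$ implements $S$. The added term lies between $2^{P+1}\zeta$ and $2^{P+2}\zeta$.*

## 4 The Case of a Flexible Budget

Up to a small change of budget, implementability depends on only constantly many parameters. First, labels with small $r_i$ matter only through their total cost, which can be paid out of the rent of the other labels. Define $\tau(\varepsilon)=(\varepsilon/4)^6$.

**Lemma 3.** *Let $0<\varepsilon\le1/2$, and let $u$ implement $X$ with budget $b\le2$ and rent at least $\varrho\ge0$. Let $F$ be disjoint from $X$, with $r_i\le\tau(\varepsilon)$ for all $i\in F$ and $c(F)\le\varrho+\varepsilon$. Then $X\cup F$ is implemented by a reward function with budget at most $b+3\varepsilon$. This function can be evaluated in polynomial time if $u$ can.*

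Second, labels with small $p_i$ matter only through their total probability at each level of $r_i$. Fix $\eta$ with $1/\eta\in\mathbb N$. A label with $0<r_i\le1$ is *rare* if $p_i\le\eta$, and its *class* is $\lceil r_i/\eta\rceil$. For a set $X$, let $X_g$ denote its rare labels of class $g$.

**Lemma 4.** *Let $X$ and $X'$ be sets of labels with $0<r_i\le1$ that have the same non-rare labels. Suppose that $p(X)\le P$, where $P\ge1$, and that*
$$
p(X_g)\le p(X'_g)\le(1+\eta)\,p(X_g)\qquad\text{for all }g.
$$
*If $u$ implements $X$ with budget $b\le2$, then $X'$ is implemented by a reward function with budget at most $b+56P4^P\eta$ and at least the same rent. This function can be evaluated in polynomial time if $|X|$ is constant.*

We apply Lemma 4 twice. The first application replaces an unknown optimal set by an artificial set of constant size, for which the linear program can be solved. The second transfers the solution to labels selected by ordinary knapsack computations.

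**Proposition 2.** *For every fixed $\varepsilon>0$ and every rational $b\in(0,1]$, a set $S$ with $v(S)\ge\mathrm{OPT}(b)$ and a rule implementing it with budget $b+\varepsilon$ can be found in polynomial time.*

## 5 The Case of a Strict Budget

### 5.1 Obtaining Half of the Optimum

Proposition 2 competes with every set that leaves a constant amount of the budget unused, and enumeration competes with every set of constant size. We need one more tractable family.

Let $\rho_i=(1-p_i)r_i$. Call $Z$ *$\varepsilon$-sparse* if $p(Z)\le\varepsilon$ and the numbers $\rho_i$, $i\in Z$, differ by at most $1/5$. For a number $\rho$, define
$$
q(Z)=\prod_{i\in Z}(1-p_i),\qquad \psi_\rho(Z)=\frac{1-q(Z)}2-\sum_{i\in Z}p_i(\rho-\rho_i).
$$

**Lemma 5.** *Let $p(Z)\le1/5$ and $\rho_i\in[\rho-1/5,\rho]$ for all $i\in Z$. If*
$$
\psi_\rho(Z)\le 1/2-\rho, \tag{4}
$$
*then $Z$ is implemented with budget $1$ by an explicit reward function. If $\rho=\max_{i\in Z}\rho_i$, condition (4) is also necessary for implementability with budget $1$.*

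For the rest of this subsection, fix $\varepsilon\le1/20$ with $1/\varepsilon\in\mathbb N$.

**Corollary 1.** *In polynomial time, one can find a set and a rule implementing it with budget $1$, such that the set has value at least $(1-\varepsilon)v(Z)$ for every $\varepsilon$-sparse set $Z$ that is implementable with budget $1$.*

Every implementable set is, up to a small loss of value, the union of two tractable sets.

**Lemma 6.** *There are constants $M$ and $\xi_*>0$, depending only on $\varepsilon$, with the following property. Every set $S$ that is implementable with budget $1$ has disjoint subsets $S_1,S_2$ such that*

- *$v(S_1)+v(S_2)\ge(1-5\varepsilon)v(S)$,*
- *$S_1$ has at most $M$ labels or is $\varepsilon$-sparse, and*
- *$S_2$ is implementable with budget $1-\xi_*$.*

The proof distinguishes whether the reward exceeds $1/2$ by a noticeable expected amount. If it does, we remove the most valuable labels and a small random sample of the others, and Lemma 1(b) saves budget. If it does not, truncating the reward at $1/2$ significantly harms only labels of small total probability.

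**Proposition 3.** *A set of value at least $(1/2-3\varepsilon)\,\mathrm{OPT}(1)$ and a rule implementing it with budget $1$ can be found in polynomial time.*

### 5.2 One Half Is Optimal

Let $w_1,\dots,w_n\le t$ be positive integers. Call $L\subseteq[n]$ *$t$-free* if no $J\subseteq L$ satisfies $\sum_{j\in J}w_j=t$.

**Lemma 7.** *Given $w_1,\dots,w_n,t$, one can compute in polynomial time probabilities and costs for labels $0,1,\dots,n$ such that, for every $L\subseteq[n]$, the set $\{0\}\cup L$ is implementable with budget $1$ if and only if $L$ is $t$-free.*

Label $0$ is always revealed by work, and its cost is just below $1/2$. An agent who guesses this label keeps at least half of the score, so the deterrent effect of any penalty for other labels is halved. Skipping a set $J$ increases the expected penalty by a factor of at most $1/q(J)$. The two effects cancel when $q(J)=1/2$, which the construction identifies with a subset sum equal to $t$.

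It remains to show that large $t$-free sets are hard to find in a strong sense.

**Lemma 8.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every fixed $\varepsilon\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes the following cases:*

- *some $t$-free set has at least $(1-\varepsilon)n$ elements;*
- *every $t$-free set has at most $\varepsilon n$ elements.*

**Proposition 4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every fixed $\varepsilon>0$, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a set that is implementable with budget $1$ and has value at least $(1/2+\varepsilon)\,\mathrm{OPT}(1)$. This holds even if the algorithm need not output a scoring rule.*

## 6 Related Work

The closest work is that of Hartline et al. (2023), to whom the model is due. They approximate the optimum by the better of two simple rules, a truncated sum of separate scores and a threshold rule. Their rules are much simpler than ours, and their analysis extends to submodular values and sequential effort. Their guarantee for budget $11$ even holds against the knapsack optimum without incentive constraints. The truncated sum in the proof of Lemma 3 follows their idea. Payments that vanish after a single mistake appear in their threshold rule and in the crowdsourcing mechanism of Shah and Zhou (2016), and we claim no novelty for Proposition 1.

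Li et al. (2022) and Neyman, Noarov, and Weinberg (2021) optimize scoring rules for one-dimensional effort. In contract design, Dütting, Roughgarden, and Talgam-Cohen (2021) find a related contrast between exact and approximate incentive constraints.

Lemma 4 uses the Poisson approximation of Le Cam (1960), which Li and Yuan (2013) developed into approximation schemes for stochastic optimization. Here, the error must also be proportional to the size of each deviation, so that it can be repaired.

Meeks and Treglown (2018) study the complexity of finding large sets of integers without solutions to a fixed linear equation. Lemma 8 starts instead from the hardness of finding sparse vectors in real subspaces (Bhattiprolu et al. 2025). Its passage to a periodic distribution in one dimension is in the spirit of Regev (2004), and the use of a character to certify the absence of solutions goes back to Erdős (1965).

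## 7 Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the approximation threshold of knapsack scoring with additive values is exactly $1/2$. With any fixed increase of the budget, the original optimum is attainable in polynomial time.

The exponents in our running times grow very rapidly with $1/\varepsilon$, so the algorithms are not practical as they stand. It remains to find efficient variants, to derandomize the lower bound, and to determine the thresholds for submodular values and sequential effort.

## References

- Bhattiprolu, V.; Guruswami, V.; Lee, E.; and Ren, X. 2025. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. In *FOCS*.
- Dütting, P.; Roughgarden, T.; and Talgam-Cohen, I. 2021. The complexity of contracts. *SIAM Journal on Computing* 50.
- Erdős, P. 1965. Extremal problems in number theory. In *Proceedings of Symposia in Pure Mathematics* 8.
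- Gneiting, T., and Raftery, A. E. 2007. Strictly proper scoring rules, prediction, and estimation. *JASA* 102.
- Hartline, J. D.; Shan, L.; Li, Y.; and Wu, Y. 2023. Optimal scoring rules for multi-dimensional effort. In *COLT*. arXiv:2211.03302.
- Le Cam, L. 1960. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics* 10.
- Li, J., and Yuan, W. 2013. Stochastic combinatorial optimization via Poisson approximation. In *STOC*.
- Li, Y.; Hartline, J. D.; Shan, L.; and Wu, Y. 2022. Optimization of scoring rules. In *EC*. arXiv:2007.02905.
- Meeks, K., and Treglown, A. 2018. On the complexity of finding and counting solution-free sets of integers. *Discrete Applied Mathematics* 243.
- Neyman, E.; Noarov, G.; and Weinberg, S. M. 2021. Binary scoring rules that incentivize precision. In *EC*.
- Regev, O. 2004. New lattice-based cryptographic constructions. *Journal of the ACM* 51.
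- Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *JASA* 66.
- Shah, N. B., and Zhou, D. 2016. Double or nothing: Multiplicative incentive mechanisms for crowdsourcing. *JMLR* 17.

# Supplementary Material

## A Proof of Proposition 1

Let $s$ implement $S$. For $A\subseteq S$, let $u(A)$ be the best expected score of an agent who sees exactly the labels in $A$, averaged over their values. Then $0\le u\le b$, and $u$ is monotone because information can be ignored. An agent who sees $A$ can guess one further label $i$ and act as if it had been revealed. The guess is correct with probability $1/2$ and scores are nonnegative, so $u(A)\ge u(A\cup\{i\})/2$. Optimality of $S$ gives (2).

Conversely, consider the stated rule, and let $A$ be the set of revealed labels in $S$. By (1), a report that predicts on $D\subseteq S$ earns at most
$$
2^{-|D\setminus A|}u(D)\le u(D\cap A)\le u(A)
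$$
in expectation. The truthful report earns $u(A)$. Work outside $S$ does not affect the score, so (2) makes $S$ optimal. ∎

## B Proof of Lemma 1

(a) The function $u_Y$ is an average of reward functions, and $\bar u_Y(T)=\bar u(T\cup Y)$. All claims follow.

(b) Fix an outcome $R$ of $R_Y$ with $a=u(R)>1/2$. The function $A\mapsto u(A\cup R)-(2a-1)$ is monotone with values in $[1-a,\,2(1-a)]$, so it is a reward function. Averaging over all outcomes shows that $u_Y-\mathbf E(2u(R_Y)-1)_+$ is a reward function. Adding a nonnegative constant yields $u_Y-\xi$. Constants do not affect (2). ∎

## C Proof of Lemma 2

The function $h(A)=2-2^{-|A|}$ is monotone with values in $[1,2]$, so it is a reward function. Since $1-x/2\ge2^{-x}$ on $[0,1]$, for $i\in S\setminus T$ we have
$$
\bar h(T\cup\{i\})-\bar h(T)=\frac{p_i}2\prod_{j\in T}\Big(1-\frac{p_j}2\Big)\ge 2^{-P-1}p_i.
$$
Adding the labels of $S\setminus T$ one at a time gives $\bar h(S)-\bar h(T)\ge2^{-P-1}p(S\setminus T)$, which compensates for the violation. ∎

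## D Proof of Lemma 3

Put $C=c(F)\le3$, $\gamma=\varepsilon^2/9$, and $\tau=\tau(\varepsilon)\le\gamma^3/3$. Mark each $i\in F$ independently with probability $r_i/\tau$. For $A\subseteq F$, let $N(A)$ be $\tau$ times the number of marked labels in $A$. Define
$$
h(A)=a+\frac{\mathbf E\min\{N(A),\,C+2\gamma\}}{1-\gamma},
$$
where $a$ is chosen so that $\bar h(F)=\varrho+2\varepsilon$.

The variable $N(R_F)$ has mean $C$ and variance at most $\tau C$. Hence
$$
a\ge\varrho+2\varepsilon-\frac C{1-\gamma}\ge\varepsilon-4\gamma\ge2\tau.
$$
The increments of $h$ lie in $[0,2\tau]$, so $h$ is a reward function.

By Chebyshev's inequality, $N(R_F)\le C+\gamma$ with probability at least $1-\gamma$, and the same holds for $N(R_T)$ with $T\subseteq F$. Adding a label $i$ to $T$ increases $N(R_T)$ by $\tau\le\gamma$ with probability $c_i/\tau$, independently of its current value. It therefore increases $\bar h$ by at least $c_i$. Thus $h$ implements $F$, and $\bar h(F)\ge a+C$. It follows that
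$$
h(F)-\bar h(F)\le\frac{C+2\gamma}{1-\gamma}-C\le6\gamma.
$$

Let $u'=u+2\varepsilon$, which has rent $\varrho'\ge\bar h(F)$. Consider the reward function
$$
A\mapsto u'(A\cap X)\,h(A\cap F)/\bar h(F).
$$
For $T_1\subseteq X$ and $T_2\subseteq F$, put $\theta=\bar h(T_2)/\bar h(F)\in[0,1]$. Work on $T_1\cup T_2$ has utility
$$
\theta\,\bar u'(T_1)-c(T_1)-c(T_2)\le\theta\varrho'-c(T_2)\le\varrho'-c(F).
$$
The last step uses $(1-\theta)\varrho'\ge\bar h(F)-\bar h(T_2)\ge c(F\setminus T_2)$. Work on $X\cup F$ attains this bound, so $X\cup F$ is implemented.

The budget is at most $(b+2\varepsilon)(1+3\gamma/\varepsilon)\le b+3\varepsilon$. Both $a$ and $h(A)$ are computed from distributions of sums of independent Bernoulli variables, which takes polynomial time. ∎

## E Proof of Lemma 4

Let $H$ be the common set of non-rare labels, and write $P_g=p(X_g)$ and $P'_g=p(X'_g)$. Classes with $P_g=0$ are empty in both sets and are ignored. Note that $p(X')\le2P$.

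Define a random map $\varphi:X'\to X$ with independent values. It fixes $H$ and sends each $j\in X'_g$ to $i\in X_g$ with probability $p_i/P_g$. Put $u'(A)=\mathbf E\,u(\varphi(A))$. Adding a label to $A$ adds at most one label to $\varphi(A)$, so $u'$ is a reward function. If $|X|$ is constant, the distribution of $\varphi(A)$ can be computed one label at a time.

**Corresponding deviations.** For $T\subseteq X'$, let $\theta_g=p(T\cap X'_g)/P'_g$. Let $T^\circ\subseteq X$ consist of $T\cap H$ and of each label of $X_g$ independently with probability $\theta_g$. Put $\Phi(T)=\mathbf E\,\bar u(T^\circ)$, so that $\Phi(X')=\bar u(X)$. We have $c(X_g)\ge(g-1)\eta P_g\ge(g\eta-2\eta)P'_g$. Averaging (2) therefore gives
$$
\Phi(X')-\Phi(T)\ge c(H\setminus T)+\sum_g(1-\theta_g)c(X_g)\ge c(X'\setminus T)-2\eta\,p(X'\setminus T). \tag{5}
$$

**Closeness of distributions.** By Le Cam's inequality, a sum of independent Bernoulli variables with parameters $p_j$ is within total variation distance $\sum_jp_j^2$ of the Poisson distribution with the same mean. We transform $\varphi(R_T)$ into $R_{T^\circ}$ in three steps.

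1. Replace the numbers of revealed labels in the classes by independent Poisson variables with means $\theta_gP'_g$. This costs at most $2P\eta$ in total variation.
2. Change the means to $\theta_gP_g$, at cost at most $P\eta$. The labels $i\in X_g$ are now hit independent Poisson numbers of times, with means $\theta_gp_i$.
3. Replace these numbers by Bernoulli variables with the same means, at cost at most $P\eta$.

Hence $\varphi(R_T)$ and $R_{T^\circ}$ are within distance $4P\eta$.

**Comparison of increments.** Add a label $j$ to $T$, and let
$$
\Delta(A)=\mathbf E\,[u(A\cup\{\varphi(j)\})-u(A)]\in[0,2].
$$
Then $\bar u'$ increases by
$$
p_j\,\mathbf E\Delta(\varphi(R_T))\ge p_j\big(\mathbf E\Delta(R_{T^\circ})-8P\eta\big).
$$
If $j\in H$, then $\Phi$ increases by $p_j\mathbf E\Delta(R_{T^\circ})$. If $j\in X'_g$, then $\theta_g$ increases by at most $p_j/P_g$. At any intermediate value of $\theta_g$, with corresponding revealed set $R$, the derivative of $\Phi$ is
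$$
\sum_{i\in X_g}p_i\,\mathbf E[u(R\cup\{i\})-u(R\setminus\{i\})]\le P_g\big(\mathbf E\Delta(R)+2\eta\big),
$$
because $i\in R$ has probability at most $\eta$. During this step, the law of $R$ stays within distance $p_j\le\eta$ of that of $R_{T^\circ}$. So $\Phi$ increases by at most $p_j(\mathbf E\Delta(R_{T^\circ})+4\eta)$.

In both cases, the increment of $\bar u'$ is at least that of $\Phi$ minus $12P\eta\,p_j$. Summing from $T$ to $X'$ and using (5) gives
$$
\bar u'(X')-\bar u'(T)\ge c(X'\setminus T)-14P\eta\,p(X'\setminus T).
$$
Apply Lemma 2 with $2P$ in place of $P$ and $\zeta=14P\eta$. This implements $X'$ and increases the budget by at most $56P4^P\eta$.

Finally, $\bar u'(X')\ge\bar u(X)-8P\eta$, and
$$
c(X')-c(X)\le\sum_g\big(g\eta P'_g-(g-1)\eta P_g\big)\le2P\eta.
$$
The repair adds at least $\zeta\ge10P\eta$ to the mean, so the rent does not decrease. ∎

## F Proof of Proposition 2

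We obtain budget $b+5\varepsilon$ for rational $\varepsilon\le1/2$, which suffices after rescaling. Let $\tau=\tau(\varepsilon)$ and $P=\lceil2/\tau\rceil$, and choose $\eta$ with $56P4^P\eta\le\varepsilon$. Call a label *cheap* if $r_i\le\tau$, and *costly* otherwise.

We use a standard fact. Given a knapsack capacity $B$ and an allowance $\beta>0$, one can find a set of weight at most $B+\beta$ that is at least as valuable as every set of weight at most $B$, in time polynomial in the input size and $B/\beta$. To do so, round the weights down to multiples of $\beta/m$ and use dynamic programming.

**Algorithm.** Enumerate all sets $H$ of costly non-rare labels and all numbers
$$
\hat P_g\in\{0\}\cup\{(1+\eta)^k\min_ip_i: k=0,1,\dots\},\qquad g=1,\dots,1/\eta,
$$
such that $p(H)+\sum_g\hat P_g\le P$. There are polynomially many choices, since $|H|\le P/\eta$. For each choice, proceed as follows.

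1. Form $\hat X$ from $H$ by adding, for each $g$ with $\hat P_g>0$, exactly $P/\eta$ artificial labels with probability $\eta\hat P_g/P$ and ratio $r=g\eta$.
2. By linear programming, maximize the rent over reward functions that implement $\hat X$ with budget at most $b+\varepsilon$. Skip the choice if there is none. Otherwise, let $\varrho$ be the optimum.
3. For each $g$ with $\hat P_g>0$, select costly rare input labels of class $g$ by the knapsack routine, with weights $p_i$, capacity $\hat P_g$, and allowance $\eta\hat P_g$. Together with $H$, they form a set $X'$.
4. Select a set $F$ of cheap labels by the same routine, with weights $c_i$, capacity $\varrho$, and allowance $\varepsilon$.

Return the most valuable set $X'\cup F$.

**Feasibility.** Pad each class of $X'$ with constantly many artificial rare labels until its total probability lies in $[\hat P_g,(1+\eta)\hat P_g]$. Apply Lemma 4 to $\hat X$ and the padded set, and remove the padding by Lemma 1(a). This implements $X'$ with budget at most $b+2\varepsilon$ and rent at least $\varrho$. Lemma 3 then implements $X'\cup F$ with budget at most $b+5\varepsilon$. Each step preserves polynomial-time evaluation.

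**Value.** Let $X^*$ and $F^*$ be the costly and cheap labels of an optimal set for budget $b$. By (3) and Lemma 1(a), we have $p(X^*)\le1/\tau$, and $X^*$ is implemented with budget at most $b$ and rent at least $c(F^*)$.

In one of the choices, $H$ is the non-rare part of $X^*$ and $p(X^*_g)\le\hat P_g\le(1+\eta)p(X^*_g)$ for all $g$. For this choice, Lemma 4 shows that the linear program is feasible and that $\varrho\ge c(F^*)$. Hence $v(X')\ge v(X^*)$ and $v(F)\ge v(F^*)$. ∎

## G Proof of Lemma 5

For a reward function $u\le1$ on $Z$, put $d=1-u$, $D=\mathbf E\,d(R_Z)$, and $D_i=\mathbf E[d(R_Z)\mid i\in R_Z]$. Since
$$
D-D_i=\frac{1-p_i}{p_i}\big(\bar u(Z)-\bar u(Z\setminus\{i\})\big),
$$
constraint (2) for $T=Z\setminus\{i\}$ is equivalent to
$$
D_i\le D-\rho_i. \tag{6}
$$
With $q=q(Z)$, condition (4) reads $\rho\le q/2+\sum_ip_i(\rho-\rho_i)$.

**Sufficiency.** Set $d(\emptyset)=1/2$, set $d(\{i\})=(\rho-\rho_i)/q(Z\setminus\{i\})\le1/4$, and let $d$ vanish on larger sets. Then $u=1-d$ is monotone with values in $[1/2,1]$, so it is a reward function. We have $D_i=\rho-\rho_i$ and $D=q/2+\sum_ip_iD_i\ge\rho$, which gives (6).

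The increments of $u$ are at least $1/4$ at the empty set, at most $1/4$ at singletons, and zero at larger sets. Hence $u$ is submodular, and so is $\bar u$. The constraints for single labels therefore imply all of (2).

**Necessity.** Let $u$ implement $Z$, let $\rho_j=\rho$, and put $x=(d(\emptyset)-1/2)_+$. By (1), $d(\{j\})\ge2x$, so (6) gives $D-\rho\ge D_j\ge2qx$. Using $d\ge0$ and (6) again,
$$
D\le q\Big(\frac12+x\Big)+\sum_ip_iD_i\le\frac q2+\sum_ip_i(\rho-\rho_i)+\Big(\frac12+p(Z)\Big)(D-\rho).
$$
The last term is at most $D-\rho$, which proves (4). ∎

## H Proof of Corollary 1

Sets of at most $1/\varepsilon$ labels are handled by enumeration and linear programming. For a larger $Z$, guess $\rho=\max_{i\in Z}\rho_i$ and the set $H$ of its $1/\varepsilon$ most valuable labels. Keep only guesses with $p(H)\le\varepsilon$ for which $H$ satisfies the hypotheses of Lemma 5 and (4). The correct guess is kept, because $H$ is the initial part of $Z$ and (7) below shows that $\psi_\rho(H)\le\psi_\rho(Z)$.

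Call $i\notin H$ *eligible* if $\rho_i\in[\rho-1/5,\rho]$ and $v_i\le\min_{j\in H}v_j$. Give it the weight
$$
a_i=p_i\big(q(H)/2-(\rho-\rho_i)\big)\in[p_i/4,\ p_i/2].
$$
For a set $L$ of eligible labels, the bounds $p(L)-p(L)^2/2\le1-q(L)\le p(L)$ give
$$
\psi_\rho(H)+a(L)-p(L)^2/4\le\psi_\rho(H\cup L)\le\psi_\rho(H)+a(L). \tag{7}
$$
For $L^*=Z\setminus H$, we have $p(L^*)^2/4\le\varepsilon a(L^*)$ and $a(L^*)\le\varepsilon/2$. By Lemma 5 and (7),
$$
(1-\varepsilon)a(L^*)\le B:=\min\{1/2-\rho-\psi_\rho(H),\ \varepsilon/2\}.
$$

Solve the fractional knapsack problem with capacity $B$ and discard the fractional label. The resulting set $L$ has $v(L)\ge(1-\varepsilon)v(L^*)-\varepsilon v(H)$, so $v(H\cup L)\ge(1-\varepsilon)v(Z)$.

For every kept guess, $p(H\cup L)\le\varepsilon+4B\le1/5$, and $H\cup L$ satisfies (4) by (7). Lemma 5 supplies the rule. ∎

## I Proof of Lemma 6

**Constants.** Starting with $\tau_0=1$, define for $k=0,\dots,1/\varepsilon-1$
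$$
P=\lceil1/\tau_k\rceil,\quad \zeta=\frac{2^{-P-2}}{50},\quad \gamma=\Big(\frac{\varepsilon\zeta}{P+1}\Big)^2,\quad a=\lceil P/\gamma\rceil,\quad \xi=\frac{\varepsilon^{a+1}\gamma}4,\quad \tau_{k+1}=\tau(\xi/4).
$$
All of these depend on $k$, and $\tau_{k+1}<\tau_k$. Let $M$ be the largest value of $a/\varepsilon$, and $\xi_*$ the smallest value of $\xi/4$.

For some $k$, the labels of $S$ with $\tau_{k+1}<r_i\le\tau_k$ have total value at most $\varepsilon v(S)$. Fix this $k$, discard these labels, and let
$$
X=\{i\in S:r_i>\tau_k\},\qquad F=\{i\in S:r_i\le\tau_{k+1}\}.
$$
By (3) and Lemma 1(a), $p(X)\le P$, and some $u\le1$ implements $X$ with rent at least $c(F)$. Write $R=R_X$ and $f(A)=(u(A)-1/2)_+\le1/2$.

**Case 1: $\mathbf Ef(R)\ge\gamma$.** By Markov's inequality, $|R|>a$ has probability at most $\gamma$. The outcomes with $|R|\le a$ therefore contribute at least $\gamma/2$ to $\mathbf Ef(R)$.

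Let $H$ consist of the $a/\varepsilon$ most valuable labels of $X$, or of all of them if there are fewer. Any $a$ labels of $X\setminus H$ have total value at most $\varepsilon v(S)$. Independently of $R$, put each label of $X\setminus H$ into a set $Y_0$ independently with probability $\varepsilon$. Given $R$ with $|R|\le a$, the events
$$
R\setminus H\subseteq Y_0\qquad\text{and}\qquad v(Y_0\setminus R)\le2\varepsilon v(S)
$$
are independent and have probabilities at least $\varepsilon^a$ and $1/2$. If both occur, then $v(Y_0)\le3\varepsilon v(S)$ and $R\cap(H\cup Y_0)=R$. By averaging, there is a fixed $Y_0$ with $v(Y_0)\le3\varepsilon v(S)$ such that $Y=H\cup Y_0$ satisfies
$$
\mathbf Ef(R_Y)\ge\varepsilon^a\gamma/4=\xi/\varepsilon.
$$

The rent $\varrho$ of $u_Y$ is at least $c(F)$. By (3), it is also at least $u_Y(\emptyset)\ge\xi/\varepsilon$. By Lemma 1(b), $u_Y-\xi$ implements $X\setminus Y$ with budget at most $1-\xi$ and rent
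$$
\varrho-\xi\ge(1-\varepsilon)\varrho\ge(1-\varepsilon)c(F).
$$
Rounding up an optimal fractional knapsack solution gives $F'\subseteq F$ with $v(F')\ge(1-\varepsilon)v(F)$ and $c(F')\le(1-\varepsilon)c(F)+\tau_{k+1}$. Lemma 3 with parameter $\xi/4$ implements $S_2=(X\setminus Y)\cup F'$ with budget at most $1-\xi/4$. Take $S_1=H$. The total loss of value is at most $(\varepsilon+3\varepsilon+\varepsilon)v(S)$.

**Case 2: $\mathbf Ef(R)<\gamma$.** Let
$$
Z=\{i\in X:\mathbf E[f(R)\mid i\in R]>\zeta\},\qquad W=X\setminus Z.
$$
By the Cauchy–Schwarz inequality and $\mathbf E|R|^2\le P^2+P$,
$$
\zeta\,p(Z)\le\mathbf E\big[|R|\,f(R)\big]\le(P+1)\sqrt\gamma=\varepsilon\zeta.
$$
Hence $p(Z)\le\varepsilon$.

The truncation $u-f=\min\{u,1/2\}$ is a reward function. Average it over $R_Z$ to obtain a reward function on $W$. For $J\subseteq W$,
$$
\mathbf E[f(R)-f(R\setminus J)]\le\sum_{i\in J}p_i\,\mathbf E[f(R)\mid i\in R]\le\zeta\,p(J),
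$$
so the averaged function satisfies the hypothesis of Lemma 2. The repair adds between $0.01$ and $0.02$. We obtain a reward function $u'$ implementing $W$ with budget at most $0.52$. Since $\gamma\le0.01$, its mean is at least $\mu:=\bar u(X)$.

Let $Z_0=\{i\in Z:r_i\le3\mu/4\}$. On $Z_0$, define $h(\emptyset)=1$ and $h(A)=9/5$ for $A\ne\emptyset$. Adding a label $i$ increases $\bar h$ by at least $\frac45(1-\varepsilon)p_i\ge\frac34p_i$. For $T_1\subseteq W$ and $T_2\subseteq Z_0$, it follows that
$$
\begin{aligned}
\bar u'(W)\bar h(Z_0)-\bar u'(T_1)\bar h(T_2)
&=\bar u'(W)\big(\bar h(Z_0)-\bar h(T_2)\big)+\bar h(T_2)\big(\bar u'(W)-\bar u'(T_1)\big)\\
&\ge c(Z_0\setminus T_2)+c(W\setminus T_1).
\end{aligned}
$$
Thus the product of $u'$ and $h$ implements $W\cup Z_0$. Its budget is at most $0.936$, and its rent is at least $\mu-c(X)\ge c(F)$. Lemma 3 with parameter $\xi/4$ implements $S_2=W\cup Z_0\cup F$ with budget at most $0.936+3\xi/4\le1-\xi/4$.

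Take $S_1=Z\setminus Z_0$, so that no further value is lost. With $r=\min\{\mu,1/2\}$, (3) shows that each $i\in S_1$ satisfies $\frac{19}{20}\cdot\frac34r\le\rho_i\le r$. This interval has length less than $1/5$, so $S_1$ is $\varepsilon$-sparse. ∎

## J Proof of Proposition 3

Return the best of three solutions:

- the best implementable set of at most $M$ labels, found by enumeration and linear programming;
- the solution of Corollary 1;
- the solution of Proposition 2 with $b=1-\xi_*$ and allowance $\xi_*$.

All three have budget at most $1$. Apply Lemma 6 to an optimal set. Its subset $S_1$ is implementable with budget $1$ by Lemma 1(a). The returned value is therefore at least
$$
(1-\varepsilon)\max\{v(S_1),v(S_2)\}\ge\tfrac12(1-\varepsilon)(1-5\varepsilon)\,\mathrm{OPT}(1)\ge(\tfrac12-3\varepsilon)\,\mathrm{OPT}(1).\qquad∎
$$

## K Proof of Lemma 7

Put $x_j=w_j/t$, $\kappa=1/(6t^2)$, and $\delta=4^{-n-1}$. Let $p_0=1$ and $c_0=1/2-\delta$. For $j\in[n]$, let $c_j=\delta(1+\kappa)x_j$, and choose a rational $p_j$ of polynomial length with
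$$
2^{x_j}\le\frac1{1-p_j}\le2^{(1+\kappa/3)x_j}.
$$
For $J\subseteq[n]$, write $\Lambda(J)=1/q(J)\le4^n$ and $x(J)=\sum_{j\in J}x_j$.

**Implementable sets are $t$-free.** Let $u\le1$ implement $\{0\}\cup L$, and put $D=1-\bar u(\{0\}\cup L)\ge0$. For $J\subseteq L$, conditioning on $R_J=\emptyset$ gives
$$
1-\bar u\big(\{0\}\cup(L\setminus J)\big)\le\Lambda(J)D.
$$
By (1), $\bar u(L\setminus J)\ge(1-\Lambda(J)D)/2$. Constraint (2) for $T=L\setminus J$ therefore implies
$$
c(J)\le\delta+D\big(\Lambda(J)/2-1\big). \tag{8}
$$
Taking $J=\emptyset$ shows that $D\le2\delta$. If $x(J)=1$, then $\Lambda(J)/2-1\le2^{\kappa/3}-1\le\kappa/3$. In this case, (8) gives $\delta(1+\kappa)\le\delta(1+2\kappa/3)$, a contradiction.

**$t$-free sets are implementable.** Let $D=\delta(1+\kappa)/\ln2\le2\delta$. For $A\subseteq L$, define
$$
u(A\cup\{0\})=\begin{cases}1-D\Lambda(L)&\text{if }A=\emptyset,\\1&\text{otherwise,}\end{cases}\qquad\quad u(A)=\tfrac12\,u(A\cup\{0\}).
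$$
Since $D\Lambda(L)\le1/2$, this is a reward function with budget at most $1$.

Skipping only $J\subseteq L$ lowers the expected score by $D(\Lambda(J)-1)\ge D\,x(J)\ln2=c(J)$. Skipping $J$ and label $0$ is unprofitable exactly if (8) holds. With $z=(x(J)-1)\ln2$, a sufficient condition for (8) is
$$
D(e^z-1-z)\ge\delta\kappa.
$$
Since $z\ge-\ln2$, Taylor's theorem gives $e^z-1-z\ge z^2/4$. Since $L$ is $t$-free, $|z|\ge(\ln2)/t$. The left-hand side is thus at least $\delta\ln2/(4t^2)>\delta\kappa$. ∎

## L Proof of Lemma 8

We use the following theorem of Bhattiprolu et al. (2025). Fix any constant $C>1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given a rational basis of a subspace of $\mathbb R^N$ and a positive integer $s$, distinguishes the following cases:

- **Yes:** the subspace contains a nonzero vector with at most $s$ nonzero entries.
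- **No:** every nonzero vector of the subspace has at least $Cs$ nonzero entries.

Fix an integer $K\ge25/\varepsilon$ and take $C=K^2$. Let $a_1,\dots,a_N\in\mathbb Z^d$ be the rows of an integer basis matrix. The *weight* of $\sigma\in\mathbb Z^d$ is the number of indices $i$ with $\langle\sigma,a_i\rangle\ne0$.

By Cramer's rule, we can choose $\ell\ge d$, polynomial in the input length, such that in the Yes case some nonzero $\sigma^*$ of weight at most $s$ has $\|\sigma^*\|_1\le2^\ell$. We may assume that $\ell$ is sufficiently large in terms of $K$. Write $e(x)=\exp(2\pi\mathrm ix)$.

**A distribution on a cyclic group.** Choose powers $q_1,\dots,q_d\in[2^{5\ell},2^{6\ell}]$ of the first $d$ primes larger than $K$. Put $Q=\prod_hq_h\le2^{6\ell^2}$, and identify $\mathbb Z_Q$ with $\prod_h\mathbb Z_{q_h}$. Its characters are
$$
\chi_\sigma(x)=e\Big(\sum_h\sigma_hx_h/q_h\Big),\qquad\sigma\in\mathbb Z^d,\quad|\sigma_h|<q_h/2.
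$$

Sample $x\in\mathbb Z_Q$ as follows, with all choices independent.

1. Include each $i\in[N]$ in a set $I$ with probability $1/(Ks)$.
2. Let $\alpha=\sum_{i\in I}\beta_ia_i$, with each $\beta_i$ uniform on $[0,1]$.
3. Let $x_h=\lfloor q_h\alpha_h\rfloor+\nu_h \bmod q_h$, with $\nu_h$ uniform on $\{0,\dots,\lceil q_h2^{-2\ell}\rceil-1\}$.

Polynomially many random bits suffice to sample $x$ up to an exponentially small statistical error, which we absorb into the failure probability.

**The instance.** Draw $k=\ell^3$ independent samples $x^1,\dots,x^k$, viewed as integers in $[0,Q)$. Let
$$
t=K!\,(t_0+\ell^4Q),\qquad t_0\text{ uniform on }\{0,\dots,Q-1\}.
$$
For each *type* $(j,b)\in[k]\times[K]$, the list contains $K\lceil t/Q\rceil$ copies of $x^j+bQ$. The list has polynomial length, and its entries lie in $[Q,(K+1)Q)$. A sum of entries that equals $t$ has at most $t/Q=O(\ell^4)$ terms. Since $K!$ is coprime to $Q$, the residue of $t$ is uniform in $\mathbb Z_Q$.

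**The Yes case.** With probability at least $1-1/K$, a sample has $\langle\sigma^*,a_i\rangle=0$ for all $i\in I$. Call such a sample *good*. It satisfies $\langle\sigma^*,\alpha\rangle=0$, so its phase $\sum_h\sigma^*_hx_h/q_h$ is within $2^\ell\cdot2^{1-2\ell}=2^{1-\ell}$ of an integer. With probability $1-o(1)$, at least a fraction $1-2/K$ of the samples are good.

If entries from good samples sum to $t$, the phase of $\chi_{\sigma^*}(t)$ is within $O(\ell^42^{-\ell})$ of an integer. The character $\chi_{\sigma^*}$ is nontrivial, so its order exceeds $K$, and $\chi_{\sigma^*}(t)$ is uniform on its image. This event therefore has probability at most $1/K+o(1)$. Outside these failure events, the entries from good samples form a $t$-free set of density at least $1-\varepsilon$.

**The No case.** We proceed in three steps.

*Step 1: All nontrivial characters have small mean.* Let $\sigma\ne0$. If $|\sigma_h|\ge2^{3\ell}$ for some $h$, summing the geometric series over $\nu_h$ gives
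$$
|\mathbf E\chi_\sigma(x)|\le\frac{2^{2\ell}}{2|\sigma_h|}\le2^{-\ell}.
$$
Otherwise, the independent noise cannot increase the modulus of the mean, and rounding changes the phase by at most $d\,2^{-2\ell}$. Moreover, $\mathbf E\,e(\langle\sigma,\alpha\rangle)$ is the probability that $\langle\sigma,a_i\rangle=0$ for all $i\in I$. Since $\sigma$ has weight at least $K^2s$,
$$
|\mathbf E\chi_\sigma(x)|\le\exp(-K)+2\pi d\,2^{-2\ell}\le1/K.
$$
By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
$$
\Big|\frac1k\sum_{j=1}^k\chi(x^j)\Big|\le\frac2K\qquad\text{for every nontrivial character }\chi. \tag{9}
$$
We assume (9) from now on.

*Step 2: Dense sets of samples reach every residue.* Let $E\subseteq[k]$ have at least $24k/K$ elements. We claim that every element of $\mathbb Z_Q$ is a sum of $k$ samples indexed by $E$, with repetition allowed.

If $\chi$ is nontrivial, then so is $\chi^h$ for $0<|h|<K$, because $Q$ has no prime factor up to $K$. For every complex $\omega$ of modulus one, expanding the square and using (9) gives
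$$
\frac1k\sum_{j=1}^k\Big|\sum_{h=0}^{K-1}\big(\omega\chi(x^j)\big)^h\Big|^2\le K+K^2\cdot\frac2K=3K.
$$
If $|\arg(\omega\chi(x^j))|\le1/K$, the inner sum has real part at least $K/2$. This can therefore happen for at most $12k/K\le|E|/2$ indices. As $\omega$ is arbitrary,
$$
\Big|\frac1{|E|}\sum_{j\in E}\chi(x^j)\Big|\le\lambda:=\frac{1+\cos(1/K)}2<1.
$$
By Fourier inversion, the sum of $k$ independent uniform draws from these samples takes each value with probability at least $(1-Q\lambda^k)/Q>0$. This proves the claim.

*Step 3: Dense sublists reach $t$.* Let $L$ have density at least $25/K$. Call a type *rich* if $L$ contains at least $t/Q$ of its copies. Copies in $L$ of the other types make up less than a fraction $1/K$ of the list, so at least $24k$ types are rich.

Hence Step 2 applies to the set of indices $j$ that occur in a rich type. In addition, some $j$ occurs in two rich types. Their entries are $w$ and $w+gQ$ for some $0<g<K$. Since $g$ divides $t$, we can write
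$$
t/g=lw+z,\qquad k(K+1)Q\le z<(k+1)(K+1)Q,
$$
with integers $l$ and $z$. As $t/g\ge\ell^4Q$ and $\ell$ is large, $l\ge(k+1)(K+1)$.

By Step 2, some $k$ entries of rich types have a sum $z'\equiv z\pmod Q$. Then $z'\le z$, and the integer $l'=(z-z')/Q$ lies in $[0,l]$. Therefore
$$
t=g\,z'+(gl-l')\,w+l'\,(w+gQ)
$$
is a sum of entries of rich types. It has at most $t/Q$ terms, so $L$ contains enough copies of each type. Hence $L$ is not $t$-free.

In both cases, the reduction errs with probability at most $1/K+o(1)$. A distinguisher as in the lemma would thus contradict the cited theorem. ∎

## M Proof of Proposition 4

Apply Lemma 7 to the instances of Lemma 8 with a parameter $\varepsilon'$, and set $v_0=1$ and $v_j=1/n$ for $j\in[n]$.

In the first case of Lemma 8, $\mathrm{OPT}(1)\ge2-\varepsilon'$. In the second case, an implementable set has value at most $1+\varepsilon'$ if it contains label $0$, and at most $1$ otherwise. For sufficiently small $\varepsilon'$,
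$$
(1/2+\varepsilon)(2-\varepsilon')>1+\varepsilon'.
$$
The value of the set returned by the algorithm would then distinguish the two cases, contrary to Lemma 8. ∎
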